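# A Percolation Threshold for Optimal Estimation of Vertex Degrees in a Sampled Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of an unknown network is retained with probability $p$, and the true degrees of the retained vertices are to be estimated from the subgraph they induce. We ask whether a single estimator can be asymptotically best on every network, that is, as good as an oracle who knows the whole network up to isomorphism. For networks with $N$ vertices and degrees at most $\Delta$, we prove that such an estimator exists if and only if $p(\Delta-1)\le 1$. The estimator is explicit and assumes no network model. Above this threshold it still matches every rule that looks out to distance $(1-\eta)\log\log N/\log(p(\Delta-1))$ from a vertex, and no estimator does so with $1+\eta$ in place of $1-\eta$. We also give a guarantee for heavy-tailed networks, and show that percolation governs the problem for networks built on an arbitrary bounded-degree backbone.

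## 1 Introduction

Large networks are often observed only through a sample of their vertices and the edges among them. Much of the statistical theory for this design concerns global summaries, such as the degree distribution [6, 19] or motif counts [12]. Ganguly and Kolaczyk [8] considered instead the degrees of the individual sampled vertices. The obvious estimate divides the observed degree by the sampling rate. They asked how the rest of the sampled graph can be used to do better.

They proposed shrinkage and Bayes estimators, with sufficient conditions for improvement. Their empirical Bayes analysis presupposes an accurate estimate of the degree distribution. Arnold, Mondragón and Clegg [1] later evaluated Bayes estimators with constructed priors numerically, under edge sampling. These works leave a basic question open: is there a *best* way to use the sampled graph, and how much of the graph can be used at all?

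Compound decision theory [16] gives the question a precise form. One compares an estimator with the best procedure that is tailored to the true parameter but does not use labels. For independent observations, Hannan and Robbins [11] showed in a two-state problem that this oracle is asymptotically no better than a coordinatewise rule, and such a rule can be learned from the data. See [10, 13] for general versions, and [15] for a parallel theory of distribution estimation. In a network, the oracle knows the parent graph up to isomorphism. To our knowledge it has not been determined when this oracle can be matched.

We show that the answer has a sharp threshold at the percolation point of the sample. At or below the threshold, one estimator matches the oracle on every graph. Above it, no estimator does, and we find to leading order the largest radius within which all network information can be used. The obstruction is re-identification. A sampled neighborhood with slightly more than $\log N$ vertices can reveal to the oracle where in the parent graph it lies.

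Several ingredients come from earlier work. The estimator is a graph version of the formulas of Good [9] and Robbins [17]. Pooling observations by their context is the idea behind universal discrete denoising [18], and neighborhood types are used for graph compression in [4]. Comparison with an oracle that is constant on symmetry classes appears in [15]. Optimality among local rules is studied for a specified random graph model in [3]. Symmetries among subcritical components are used in [7] to rule out graph alignment. Our lower bounds borrow planted recognizable subgraphs from [2], and the location of vertices from distant seeds from [14].

Throughout, $p$ is known and edges are observed without error. Section 2 defines the estimator, Section 3 states the results, and all proofs are in the supplementary material.

## 2 Degree Estimation Methods

Let $G=(V,E)$ be a fixed finite simple graph with degree vector $\mathbf d=(d_v)$. Let $\xi_v$, $v\in V$, be independent Bernoulli($p$) variables, where $0<p<1$. We observe the subgraph $G^*$ induced by $V^*=\{v:\xi_v=1\}$, whose degrees are written $d^*_v$. Logarithms are natural.

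An *estimator* assigns to each $v\in V^*$ a number $\hat d_v$ that depends only on the isomorphism class of the rooted graph $(G^*,v)$. It may thus use all of $G^*$, including the components not containing $v$, but not the names of the vertices. Its risk is
$$\mathcal R(\hat d,G)=\mathbb E\sum_{v\in V^*}(\hat d_v-d_v)^2 .$$
The scale-up estimator $d_v^*/p$ has risk $(1-p)\sum_v d_v$, which is of order $N$ for a sparse graph on $N$ vertices.

The next identity shows that deleting an observed neighbor imitates missing an unobserved one.

**Lemma 2.1.** *For every real function $g$ of rooted graphs,*
$$\mathbb E\sum_{v\in V^*}(d_v-d_v^*)\,g(G^*,v)=\frac{1-p}{p}\;\mathbb E\sum_{v\in V^*}\ \sum_{w\in V^*,\,w\sim v}g(G^*-w,v).$$

### 2.1 Oracle Risk Minimization

For a graph $H$, let $B_r(H,v)$ be the subgraph induced by the vertices within distance $r$ of $v$, rooted at $v$. Let $B_\infty(H,v)$ be the component of $v$. We write $|B_r(H,v)|$ for the number of vertices.

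For finite $r$, an estimator is *$r$-local* if $\hat d_v$ depends only on the isomorphism class of $B_r(G^*,v)$. Define
$$\mathcal R_r(G)=\min_{\delta\ r\text{-local}}\mathcal R(\delta,G),\qquad \mathcal R_\infty(G)=\min_{\text{all estimators }\delta}\mathcal R(\delta,G).$$
The minimizers depend on $G$, and $\mathcal R_1\ge\mathcal R_2\ge\dots\ge\mathcal R_\infty$. The scale-up estimator is 1-local. So are the univariate risk minimizer of [8] and its Bayes estimator for any fixed prior, including the true degree distribution.

The *minimax regret* over a class $\mathscr C$ of graphs is
$$\operatorname{Reg}_r(\mathscr C)=\inf_{\hat d}\ \max_{G\in\mathscr C}\ \{\mathcal R(\hat d,G)-\mathcal R_r(G)\}.$$
The infimum is over all estimators, local or not. They may depend on $p$ and $\mathscr C$, but not on $G$. For classes of $N$-vertex graphs, $\operatorname{Reg}_\infty=o(N)$ says that an asymptotically uniformly best estimator exists.

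### 2.2 A Neighborhood Empirical Bayes Estimator

Fix an integer $K\ge2$ and an upper bound $N\ge2$ on $|V|$, and put $\Lambda=(2K+48\log N)/p$. Each vertex uses the largest ball around it that has at most $K$ vertices. Formally, let
$$\rho=\rho(H,v)=\sup\{r\ge0:|B_r(H,v)|\le K\}\in\{0,1,\dots,\infty\}.$$
The *type* $\tau(H,v)$ is the pair consisting of $\rho$ and the isomorphism class of $B_\rho(H,v)$. For a type $\sigma$, count
$$n_\sigma=\#\{v\in V^*:\tau(G^*,v)=\sigma\},$$
$$m_\sigma=\#\{(v,w)\in V^*\times V^*: v\sim w,\ \tau(G^*-w,v)=\sigma\}.$$
Lemma 2.1 suggests estimating the total number of missed edges at vertices of type $\sigma$ by $\frac{1-p}{p}m_\sigma$. With $\sigma=\tau(G^*,v)$, we therefore set
$$\hat d^K_v=\begin{cases}d_v^*+\min\Big\{\Lambda,\ \dfrac{1-p}{p}\,\dfrac{m_\sigma}{n_\sigma}\Big\},& d_v^*<K,\\[2mm] d_v^*/p,& d_v^*\ge K.\end{cases}\tag{1}$$
For the values of $K$ used below, $K!\le N$. Types can then be compared by brute force, and (1) is computable in time polynomial in $N$.

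## 3 Risk Analysis

We first bound the risk of (1) on an arbitrary graph. We then show that the range in which it succeeds cannot be extended by any other method.

### 3.1 Risk on an Arbitrary Network

**Theorem 3.1.** *Let $G$ have at most $N$ vertices, and put $D=\min\{K,\max_v d_v\}$. For every $r\in\{1,2,\dots,\infty\}$,*
$$\begin{aligned}\mathcal R(\hat d^K,G)\le\mathcal R_r(G)&+\mathbb E\sum_{v\in V^*}\Big(\frac{d_v^*}{p}-d_v\Big)^2\mathbf 1\{|B_r(G^*,v)|>K\}\\&+\Lambda^2\big(1+4K^{(D+1)K}p^{-1/2}\|\mathbf d\|_2\big).\end{aligned}\tag{2}$$

The estimator does not depend on $r$. Apart from the last term, its excess over each oracle is at most the scale-up loss at vertices with large sampled neighborhoods. No degree bound is needed, so the result applies to scale-free networks with degree exponent above 2.

**Corollary 3.2.** *Fix $p$ and $\alpha\in(0,1]$. Let $G_N$ have $N$ vertices and satisfy $\sum_v d_v^{1+\alpha}=O(N)$. Take $K=\lfloor(\log N)^{1/3}\rfloor$. For every fixed finite $r\ge1$,*
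$$\mathcal R(\hat d^K,G_N)\le\mathcal R_r(G_N)+o(N).$$
*The same holds for $r=\infty$ if the expected number of vertices in sampled components larger than $K$ is $o(N)$.*

The case $r=1$ already answers the nonparametric empirical Bayes question raised in [8] for such graphs. Without knowing the degree distribution, (1) does asymptotically at least as well as the Bayes estimator that knows it.

### 3.2 The Percolation Threshold

Fix $\Delta\ge3$ and $p$. Let $\mathscr G_{N,\Delta}$ be the class of graphs with $N$ vertices and maximum degree at most $\Delta$. Put
$$\mu=p(\Delta-1),\qquad K=\Big\lfloor\frac{\log N}{4(\Delta+1)\log\log N}\Big\rfloor.\tag{3}$$
All upper bounds in this subsection are attained by (1) with this $K$.

**Theorem 3.3.** *We have $\operatorname{Reg}_\infty(\mathscr G_{N,\Delta})=o(N)$ if and only if $\mu\le1$. More precisely, there are $c,C>0$, depending only on $\Delta$ and $p$, such that for all large $N$:*

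*(a) if $\mu<1$, then $N^{1-C/\log\log N}\le\operatorname{Reg}_\infty(\mathscr G_{N,\Delta})\le N^{1-c/\log\log N}$;*

*(b) if $\mu=1$, then $\operatorname{Reg}_\infty(\mathscr G_{N,\Delta})\le CN\sqrt{\log\log N/\log N}$;*

*(c) if $\mu>1$, then $\operatorname{Reg}_\infty(\mathscr G_{N,\Delta})\ge cN$.*

When $\mu\le1$, no use of the sampled graph improves on (1) by more than $o(N)$ on any parent graph. When $\mu>1$, every estimator is beaten on some graph by a constant fraction of the scale-up risk. In that regime the usable information extends to a definite distance.

**Theorem 3.4.** *Let $\mu>1$ and $0<\eta<1$, and put $r_N=\log\log N/\log\mu$.*

*(a) Uniformly over $1\le r\le(1-\eta)r_N$, we have $\operatorname{Reg}_r(\mathscr G_{N,\Delta})=o(N)$.*

*(b) There is $c=c(\Delta,p,\eta)>0$ such that, for all large $N$ and all $r\ge(1+\eta)r_N$, including $r=\infty$, we have $\operatorname{Reg}_r(\mathscr G_{N,\Delta})\ge cN$.*

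The lower bound holds for estimators that see the whole sample and have unlimited computing power.

### 3.3 Networks with a Prescribed Backbone

The value $1/(\Delta-1)$ is the smallest percolation threshold possible at maximum degree $\Delta$. For networks of a given shape, what matters is percolation on that shape.

Let $F$ be any graph with $n$ vertices and maximum degree at most $\Delta$. Let $\mathscr L_L(F)$ be the class of graphs obtained by attaching at most $L$ new leaves to each vertex of $F$. With $F^*$ the sampled subgraph of $F$, put
$$\theta_r(F,k)=\frac1n\,\mathbb E\,\#\{v\in F^*:|B_r(F^*,v)|>k\}.$$

**Theorem 3.5.** *Fix $\Delta$ and $p$. The following hold uniformly in $F$ and in $r\in\{1,2,\dots,\infty\}$.*

*(a) For every $L$ there are $c,C>0$ such that, for large $n$,*
$$\operatorname{Reg}_r(\mathscr L_L(F))\le Cn\,\theta_r\Big(F,\frac{c\log n}{\log\log n}\Big)+n^{4/5}.$$

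*(b) For every $\theta>0$ there is $L=L(\Delta,p,\theta)$ such that $\theta_r(F,\log n)\ge\theta$ implies $\operatorname{Reg}_{r+1}(\mathscr L_L(F))\ge n$.*

On every backbone, then, the dividing line lies at sampled neighborhoods of $(\log n)^{1+o(1)}$ vertices. Part (b) holds even though the statistician knows $F$.

#### 3.3.1 Illustration: Lattices

Let $F_n$ be a cube with $n$ vertices in $\mathbb Z^k$. If site percolation on $\mathbb Z^k$ at $p$ has no infinite cluster, then $\theta_\infty(F_n,x_n)\to0$ whenever $x_n\to\infty$. If it has one, then $\theta_\infty(F_n,\log n)$ stays bounded away from zero, because all but $o(n)$ vertices are farther than $\log n$ from the boundary. Hence $\operatorname{Reg}_\infty(\mathscr L_L(F_n))=o(n)$ for every $L$ if and only if there is no infinite cluster.

## 4 Discussion & Future Research

The Hannan–Robbins phenomenon holds for degree estimation exactly up to the percolation threshold. Beyond it, an oracle can recognize individual vertices, and a statistician cannot learn to imitate this. The single estimator (1) achieves what is achievable on both sides of the threshold.

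Several questions remain. We have not determined the exact rate at $\mu=1$, the constant in the exponent in Theorem 3.3(a), or the width of the transition in Theorem 3.4. The results are asymptotic and we report no numerical study. The choice (3) is conservative, and in practice $K$ should be chosen from the data, perhaps by using Lemma 2.1 to compare risks. Finally, it would be interesting to know whether the added leaves in Theorem 3.5 can be replaced by edge deletions within $F$.

## Supplementary Material: Proofs

Every lower bound below is proved by drawing $G$ at random from the class. A maximum over the class is at least the resulting average.

### S.1 Proof of Lemma 2.1

Interpret $G^*-w$ as $G^*$ when $w\notin V^*$. For adjacent $v,w$, the variable $\xi_v\,g(G^*-w,v)$, taken to be zero if $\xi_v=0$, does not depend on $\xi_w$. Therefore
$$\mathbb E\big[\xi_v(1-\xi_w/p)\,g(G^*-w,v)\big]=0.\tag{4}$$
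Write $1-\xi_w/p=(1-\xi_w)-\frac{1-p}{p}\xi_w$ and sum over ordered adjacent pairs. ∎

### S.2 Proof of Theorem 3.1

**Step 1: comparison within types.** Partition $\{v\in V^*:d_v^*<K\}$ into classes by type. These types have $\rho\ge1$, so each determines $d_v^*$. Let $\delta$ attain $\mathcal R_r(G)$. Put $t_v=\delta_v$ if $|B_r(G^*,v)|\le K$, and $t_v=d_v^*/p$ otherwise.

We claim that $t$ is constant on each class. The condition $|B_r|\le K$ is equivalent to $r\le\rho$, so the type decides it.

- If $r>\rho$, the type determines $d_v^*/p$.
- If $r\le\rho$ and $r$ is finite, the type determines $B_r$, and hence $\delta_v$.
- If $r=\rho=\infty$, any two vertices of the class have isomorphic rooted components. Some automorphism of $G^*$ then takes one to the other, so $\delta$ agrees on them.

Also $t_v=\hat d_v^K$ whenever $d_v^*\ge K$.

Let $U_\sigma$ be the sum of $d_v-d_v^*$ over the class of type $\sigma$, and let $\hat u_\sigma$ be the minimum in (1). The constant with least squared error on the class is $d_v^*+U_\sigma/n_\sigma$. Hence, summing over nonempty classes,
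$$\sum_{v\in V^*}(\hat d^K_v-d_v)^2\le\sum_{v\in V^*}(t_v-d_v)^2+\sum_\sigma n_\sigma\Big(\hat u_\sigma-\frac{U_\sigma}{n_\sigma}\Big)^2.\tag{5}$$
The expectation of the first sum on the right is at most the first two terms of (2).

**Step 2: truncation.** Let $\mathcal E$ be the event that every sampled $v$ with $d_v^*\le K$ has $d_v\le\Lambda$. If $d_v>\Lambda$, the Chernoff bound gives
$$\mathbb P(\mathrm{Bin}(d_v,p)\le K)\le e^{-pd_v/8}\le N^{-6}.$$
So $\mathbb P(\mathcal E^c)\le N^{-5}$. Since always $|\hat d_v^K-d_v|\le(N+1)\Lambda$, the event $\mathcal E^c$ contributes at most $\Lambda^2$ to the risk.

For a type $\sigma$ with $\rho\ge1$, define
$$X_\sigma=\sum_{v:\,d_v\le\Lambda}\ \sum_{w\sim v}\xi_v(1-\xi_w/p)\,\mathbf 1\{\tau(G^*-w,v)=\sigma\}.$$
By (4), $\mathbb EX_\sigma=0$. Every $v$ contributing to $U_\sigma$ or $m_\sigma$ has $d_v^*\le K$. So on $\mathcal E$ we have $X_\sigma=U_\sigma-\frac{1-p}{p}m_\sigma$, and both $\hat u_\sigma$ and $U_\sigma/n_\sigma$ lie in $[0,\Lambda]$. On $\mathcal E$, the last sum in (5) is therefore at most $\Lambda\sum_\sigma|X_\sigma|$.

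**Step 3: the influence of one vertex.** Fix $x\in V$ and all $\xi_y$ with $y\ne x$. Let $H$ be the sampled graph when $\xi_x=0$. Switching $\xi_x$ to 1 changes each term of $X_\sigma$ by at most $1/p$. At most $2d_x$ terms have $x\in\{v,w\}$.

Consider any other term with $v\in H$, and let $\rho=\rho(H-w,v)$. Suppose no neighbor of $x$ lies at distance less than $\rho$ from $v$ in $H-w$. Adding $x$ then leaves $B_\rho$ unchanged, and if $\rho$ is finite it can only enlarge $B_{\rho+1}$. So the type, and hence the term, is unchanged.

Otherwise, take a shortest path in $H-w$ from $v$ to such a neighbor. It has at most $K$ vertices. Each of them has all its $(H-w)$-neighbors in $B_\rho$, and so has degree at most $K$ in $H$. The number of vertices joined to a neighbor of $x$ by a path of $H$ with these two properties is at most $d_x(1+K+\dots+K^{K-1})\le d_xK^K$. Each of these vertices plays the role of $v$ in at most $\Lambda$ terms.

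Thus $X_\sigma$ changes by at most $c_x=2K^K\Lambda d_x/p$. The Efron–Stein inequality [5], in the form $\operatorname{Var}X_\sigma\le p(1-p)\sum_xc_x^2$, gives
$$\mathbb E|X_\sigma|\le2K^K\Lambda p^{-1/2}\|\mathbf d\|_2 .$$

**Step 4: the number of types.** Pad a ball with isolated vertices to size $K$, and label it so that the root is vertex 1. It is then described by a list of $D$ neighbors for each vertex, where a vertex lists itself to fill unused places. So there are at most $K^{DK}$ rooted balls. Given the ball, $\rho$ is either its depth or $\infty$. Hence at most $2K^{DK}$ types can occur, and (2) follows. ∎

### S.3 Proof of Corollary 3.2

Here $\Lambda^2K^{(K+1)K}=N^{o(1)}$ and $\|\mathbf d\|_2\le\|\mathbf d\|_{1+\alpha}=O(N^{1/(1+\alpha)})$. So the last term of (2) is $o(N)$.

For any $M$, the middle term is at most
$$\sum_{v:\,d_v>M}d_v+(M/p)^2\,\mathbb E\#\{v\in V^*:|B_r(G^*,v)|>K\}.$$
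The first sum is $O(NM^{-\alpha})$. It therefore suffices to show that the expected count is $o(N)$. For $r=\infty$ this is assumed.

For finite $r$, each counted vertex is within distance $r$ in $G_N$ of a vertex of degree greater than $K^{1/r}-1$. There are $o(N)$ vertices of such degree. By Hölder's inequality, a set of $o(N)$ vertices has $o(N)$ neighbors. Applying this $r$ times completes the proof. ∎

### S.4 Proof of Theorem 3.3

Part (c) is the case $r=\infty$ of Theorem 3.4(b), which is proved in S.5.

**Upper bounds.** With $K$ as in (3), $K^{(\Delta+1)K}\le N^{1/4}$. So, uniformly in $G\in\mathscr G_{N,\Delta}$ and in $r$,
$$\mathcal R(\hat d^K,G)-\mathcal R_r(G)\le(\Delta/p)^2\,\mathbb E\#\{v\in V^*:|B_r(G^*,v)|>K\}+N^{3/4+o(1)}.\tag{6}$$
The component size of a sampled vertex is stochastically dominated by the total size of a branching process. In that process the root has $\mathrm{Bin}(\Delta,p)$ children and every other individual has $\mathrm{Bin}(\Delta-1,p)$. By the standard tail bounds, the total size exceeds $K$ with probability $O(e^{-cK})$ if $\mu<1$, and $O(K^{-1/2})$ if $\mu=1$. This proves (b) and the upper bound in (a).

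The lower bounds need many small graphs that can be told apart.

**Lemma S.1.** *For large $M$, let $t=\lceil2\log M/\log\log M\rceil$. There are $M$ pairwise non-isomorphic 2-connected graphs with $s=2t+1$ vertices and $3t+1$ edges, each having one vertex of degree 2 and all others of degree 3.*

We call these graphs *tags*. The vertex of degree 2 is the *root* of the tag.

*Proof.* Take the cycle $0,1,\dots,2t$ and add the chords $\{i,t+\pi(i)\}$ for $1\le i\le t$, where $\pi$ is a permutation of $\{1,\dots,t\}$ with $\pi(t)\ne1$. There are at least $(t-1)!$ choices of $\pi$.

The permutation can be recovered from the abstract graph together with a Hamiltonian path starting at the root. There are at most $2^{2t}$ such paths. So there are at least $(t-1)!/4^t=M^{2-o(1)}$ isomorphism classes. ∎

**Lower bound in (a).** Apply Lemma S.1 with $M=N$, and take disjoint copies of $J=\lfloor N/(s+1)\rfloor$ distinct tags $T_1,\dots,T_J$. For each $j$, add a vertex $x_j$ and toss an independent fair coin to decide whether it is joined to the root of $T_j$. Add isolated vertices to reach $N$.

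Given an estimator $\hat d$, define a competitor $\delta$, depending on $G$, as follows. If the rooted component of $v$ in $G^*$ is isomorphic to the rooted tag $T_j$, output the true degree of the root of $T_j$. Otherwise output $\hat d_v$. Since $G$ contains only one copy of $T_j$, the first alternative makes no error.

With probability $p^s(1-p)$, all of $T_j$ is sampled and $x_j$ is not. On this event $G^*$ does not depend on the $j$th coin, so $\hat d$ has mean squared error at least $1/4$ at the root. Therefore
$$\operatorname{Reg}_\infty(\mathscr G_{N,\Delta})\ge Jp^s(1-p)/4\ge N^{1-C/\log\log N}.\qquad∎$$

### S.5 Proof of Theorem 3.4

For (a), counting paths shows that the ball of radius $r$ around a sampled vertex has expected size $O(\mu^r)=O((\log N)^{1-\eta})=o(K)$. Apply Markov's inequality in (6).

For (b), $\operatorname{Reg}_r$ is nondecreasing in $r$, so we may take $r=\lceil(1+\eta)r_N\rceil$. Fix $\varepsilon\in(0,1)$ so small that $\nu=(1-\varepsilon)\mu$ satisfies $(1+\eta)\log\nu\ge(1+\eta/2)\log\mu$. Then
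$$\nu>1,\qquad \nu^r\ge(\log N)^{1+\eta/2}.\tag{7}$$

**Step 1: a random parent graph.** Let $n=2\Delta^{5r}$, so that $(\log N)^5\le n\le(\log N)^{O(1)}$. By Lemma S.1, choose $2n$ tags $T_{i,b}$, indexed by $1\le i\le n$ and $b\in\{0,1\}$. Their size $s=2t+1$ tends to infinity and is $o(\log\log N)$. Put $k=\lfloor n/s^2\rfloor$. A *block* is built as follows.

1. Give each of the vertices $1,\dots,n$ exactly $\Delta$ half-edges, and pair all half-edges uniformly at random.
2. Delete each pair independently with probability $\varepsilon$, and call the other pairs *kept*. Erase loops and merge parallel kept edges. The resulting simple graph is the *core*.
3. Draw independent fair bits $b_1,\dots,b_k$. For each $i\le k$, add a new copy of $T_{i,b_i}$. Join its root to $i$ if some half-edge at $i$ belongs to a deleted pair.

Let $G$ consist of $\lfloor N/(n+ks)\rfloor$ independent blocks, together with isolated vertices to reach $N$. Then $G\in\mathscr G_{N,\Delta}$. Call a core vertex *ordinary* if its index exceeds $k$. All but $o(N)$ vertices are ordinary.

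We use the usual tree coupling. Explore the pairing from a given core vertex to depth $2r+1$. Draw each partner uniformly from all $\Delta n$ half-edges, redrawing if it is unavailable. The probability that some draw hits a vertex already seen is at most $\Delta^{4r+4}/n=o(1)$. Outside this event, the exploration agrees with that of a $\Delta$-regular tree whose non-root vertices have independent uniform indices. In particular, the ball of radius $2r$ before deletions is then a tree.

**Step 2: the statistician cannot beat a function of $d_v^*$.** Put
$$\beta=\frac{(1-\varepsilon)(1-p)}{1-(1-\varepsilon)p}<1,\qquad f(x)=x+\beta(\Delta-x).$$
We show that, uniformly over estimators and averaging over $G$,
$$\mathbb E\sum_{v\in V^*}(\hat d_v-d_v)^2\ge\mathbb E\sum_{v\in V^*}(f(d_v^*)-d_v)^2-o(N).\tag{8}$$
We may assume $0\le\hat d_v\le\Delta$, since truncation reduces the loss.

Fix a block. Call a pair *visible* if it is kept and both its ends are sampled. Let $\mathcal F$ record all other blocks and the set $V^*$. Let it also record, for this block, the bits, the visible pairs, and the kept or deleted status of every half-edge at $1,\dots,k$. Then $\mathcal F$ determines $G^*$.

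Call a half-edge *hidden* if it is at a sampled ordinary vertex of this block and is not in a visible pair. Let $X$ be the number of hidden half-edges, and $Y$ the number of these that are kept. Permuting the hidden half-edges, with their partners and statuses carried along, preserves the probability of a configuration. It also preserves $\mathcal F$ and $Y$. Indeed, a pair that is not visible is deleted or has an unsampled end, and the permutation retains that property. Thus, given $\mathcal F$ and $Y$, each hidden half-edge is kept with probability $Y/X$. (Set $Y/X=0$ if $X=0$.)

For a sampled ordinary vertex $v$, let $\tilde d_v$ count its kept half-edges and $\tilde d_v^*$ those in visible pairs. We have shown that
$$\mathbb E[\tilde d_v\mid\mathcal F,Y]=\tilde d_v^*+(\Delta-\tilde d_v^*)\,Y/X.$$
No $\mathcal F$-measurable quantity predicts $\tilde d_v$ with smaller mean squared error.

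Given the pairing, $X$ and $Y$ are sums of at most $\Delta n$ indicators, each independent of all but boundedly many others. With probability tending to one, the pairing has $o(n)$ loops. Chebyshev's inequality therefore gives, in probability,
$$X/n\to p\Delta\big(1-(1-\varepsilon)p\big),\qquad Y/n\to p\Delta(1-\varepsilon)(1-p).$$
So $Y/X\to\beta$ in probability. By the tree coupling, $(\tilde d_v,\tilde d_v^*)=(d_v,d_v^*)$ with probability $1-o(1)$. All quantities involved are bounded, so
$$\mathbb E\,\xi_v(\hat d_v-d_v)^2\ge\mathbb E\,\xi_v(f(d_v^*)-d_v)^2-o(1),$$
uniformly in ordinary $v$ and in $\hat d$. The remaining $o(N)$ vertices contribute $o(N)$ to either side of (8). This proves (8).

**Step 3: an $r$-local oracle.** An *embedding* is an injective map that takes edges to edges. Call $v\in V^*$ *located* if all embeddings of $B_r(G^*,v)$ into $G$ send $v$ to the same vertex. The inclusion is an embedding, so that vertex is $v$ itself.

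The oracle outputs the degree of that vertex if $v$ is located, and $f(d_v^*)$ otherwise. For fixed $G$ this rule is $r$-local, and it is exact at located vertices. By (8),
$$\operatorname{Reg}_r(\mathscr G_{N,\Delta})\ge\mathbb E\sum_{v\text{ located}}(f(d_v^*)-d_v)^2-o(N).$$
If $d_v^*=2$ and $d_v=\Delta$, the summand equals $(1-\beta)^2(\Delta-2)^2>0$. It therefore suffices to prove that every ordinary vertex $v$ satisfies
$$\mathbb P(v\text{ is sampled and located},\ d_v^*=2,\ d_v=\Delta)\ge c>0.\tag{9}$$

**Step 4: many tags are seen.** Put $h=r-s$ and $\ell=\lceil\log N\rceil$, and work first on the tree of Step 1. With probability bounded below, $v$ is sampled, all its edges are kept, and exactly two of its neighbors are sampled. Following kept edges and sampled vertices, these two neighbors start independent branching processes with offspring law $\mathrm{Bin}(\Delta-1,(1-\varepsilon)p)$. This law has mean $\nu$.

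Generation $j$ of such a process has second moment $O(\nu^{2j})$. By the Paley–Zygmund inequality, with probability bounded below both branches contain at least $\nu^{h-1}/2$ vertices at distance $h$ from $v$.

Call such a vertex a *beacon* if a tag is joined to it and the whole tag is sampled. Given the branches to depth $h$, these events are independent, and each has probability at least
$$(k/n)\,\varepsilon\,p^s=(\log N)^{-o(1)}.$$
By (7), $\nu^{h-1}\ge(\log N)^{1+\eta/2-o(1)}$. Hence, with conditional probability tending to one, each branch contains at least $10\ell$ beacons.

By the coupling, the following event in $G$ therefore has probability bounded below:

- $v$ is sampled, $d_v^*=2$ and $d_v=\Delta$;
- the ball of radius $2r$ around $v$ in the core is a tree;
- each of the two branches has at least $10\ell$ beacons.

On this event, let $I$ consist of the $10\ell$ smallest beacon indices from each branch. Since $h+s=r$, the tags of these beacons lie in $B_r(G^*,v)$.

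**Step 5: two unlikely events.** First, with probability $1-o(1)$, no core contains $\ell$ vertex-disjoint copies of tags. To see this, note that any $m\le\Delta n/4$ specified vertex pairs are all adjacent in a core with probability at most $(2\Delta/n)^m$. So the expected number of such collections in one core is at most
$$\big[2n\cdot n^{2t+1}(2\Delta/n)^{3t+1}\big]^\ell\le n^{-\ell}=o(1/N).$$

Second, outside an event of probability $o(1)$, every other block differs from the block of $v$ in more than $\ell$ of the bits indexed by $I$. Indeed, the other blocks are independent of this block and its sample. By Hoeffding's inequality, each of them fails with probability
$$\mathbb P(\mathrm{Bin}(20\ell,1/2)\le\ell)\le e^{-8\ell}\le N^{-8}.$$

**Step 6: location.** Assume the event of Step 4 and both conclusions of Step 5. Let $\phi$ embed $B_r(G^*,v)$ into $G$. Its image is connected, so it lies in a single block.

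Tags are 2-connected, and the edges joining tags to cores are bridges. So each beacon's tag is mapped either into the core or into a single tag. By Step 5, fewer than $\ell$ are mapped into the core. Each of the others is mapped isomorphically onto a tag, because all tags have the same numbers of vertices and edges.

The target block thus has the same bit $b_i$ as the block of $v$ for all but fewer than $\ell$ indices $i\in I$. By Step 5, it is the block of $v$.

In each branch, therefore, some beacon's tag is mapped onto itself. The root of that tag is fixed by $\phi$. So is the beacon, which is the root's only neighbor outside the tag.

These two fixed beacons are joined by a path of length $2h$ with midpoint $v$. Its image is a path of the same length with the same ends. The image cannot enter a tag, and it stays within distance $2h$ of $v$, where the core is a tree. The two paths therefore coincide, and $\phi(v)=v$. This proves (9), and with it the theorem. ∎

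### S.6 Proof of Theorem 3.5

**Part (a).** Use (6), which also holds for graphs with fewer than $N$ vertices, with $N=(L+1)n$ and with $\Delta+L$ in place of $\Delta$. A vertex $v$ with $|B_r(G^*,v)|>K$ is either a vertex $u\in F^*$ or a leaf attached to such a vertex $u$. In both cases $|B_r(F^*,u)|>K/(L+1)$. Each $u$ accounts for at most $L+1$ vertices $v$, and (a) follows.

**Part (b).** Choose an integer $A$ with
$$\theta A^2/8\ge A\Delta+\Delta^2+4.\tag{10}$$
We will next choose a large integer $q$, and then a large integer $M$, both depending only on $\Delta$, $p$ and $\theta$. Set $L=Mq+A$.

Attach $Ma_u+b_u$ leaves to each $u\in F$. Here $a_u$ is uniform on $\{1,\dots,q\}$, $b_u$ is uniform on $\{0,A\}$, and all are independent. Let $y_u$ be the number of these leaves that are sampled.

**Step 1: the statistician's risk.** For $v\in F^*$, the isomorphism class of $(G^*,v)$ is determined by $F^*$ and $(y_u)$. Reveal these, and all the $a_u$. The only information about $b_v$ is then $y_v\sim\mathrm{Bin}(Ma_v+b_v,p)$.

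The total variation distance between the two possible laws of $y_v$ is at most some $\kappa_M$, where $\kappa_M\to0$ as $M\to\infty$. Since $x^2+(x-A)^2\ge A^2/2$ for all $x$, the mean squared error at $v$ is at least $(1-\kappa_M)A^2/4$. For large $M$, every estimator therefore has average risk at least
$$n(pA^2/4-1).\tag{11}$$

**Step 2: the oracle.** Call $u\in F$ *faulty* if $|y_u-pMa_u|>pM/4$. These events are independent of each other and of $F^*$. For large $M$, each has probability at most $e^{-cM}$, where $c=c(p,q)>0$.

For $u\in F^*$, let $\hat a_u$ be the element of $\{1,\dots,q\}$ nearest to $d_u^*/(pM)$, with ties broken downward. For large $M$, a sampled vertex $u$ that is not faulty has $d_u^*\ge2$ and $\hat a_u=a_u$.

If $d_v^*\le1$, the oracle outputs 1, which is exact for every added leaf. Otherwise, let $Q$ be the set of vertices within distance $r$ of $v$ in $G^*$ that have sampled degree at least 2. Then $Q\subseteq V(F)$ and $F[Q]$ is connected. Both $F[Q]$ and the marks $(\hat a_u)_{u\in Q}$ can be read from $B_{r+1}(G^*,v)$.

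Among all graph homomorphisms $\phi:F[Q]\to F$, minimize
$$\#\{u\in Q:\hat a_u\ne a_{\phi(u)}\}.$$
Let $\hat v$ be the first value of $\phi(v)$ among the minimizers, in a fixed ordering of $V(F)$. Call $Q$ *large* if $|Q|\ge\frac12\log n$. The oracle outputs $M\hat a_v+b_{\hat v}$ if $Q$ is large, and $M\hat a_v+A/2$ otherwise. For fixed $G$, this depends only on the isomorphism class of $B_{r+1}(G^*,v)$.

**Step 3: wrong locations are rare.** We show that, for suitable $q$ and all large $M$,
$$\mathbb P(v\in F^*,\ d_v^*\ge2,\ Q\text{ large},\ \hat v\ne v)\le(A+\Delta)^{-2}.\tag{12}$$

Suppose $Q$ is large and some minimizer $\phi$ moves $v$. Let $Z$ be the component of $v$ among the vertices of $Q$ moved by $\phi$, and put $j=|Z|$. Every neighbor of $Z$ in $Q\setminus Z$ is fixed by $\phi$. So resetting $\phi$ to the identity on $Z$ gives another homomorphism.

Let $x$ be the number of faulty vertices in $Z$, and $z$ the number of $u\in Z$ with $a_u=a_{\phi(u)}$. On $Z$, the map $\phi$ has at least $j-x-z$ mismatches and the identity has at most $x$. By minimality, $2x+z\ge j$. Hence
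$$x\ge j/8\quad\text{or}\quad z\ge3j/4.\tag{13}$$

Now fix a set $Z$ of size $j$ and a map $\phi:Z\to V(F)$ without fixed points. The first event in (13) has probability at most $2^je^{-cMj/8}$, which is at most $2^jq^{-j/4}$ for large $M$.

For the second event, consider the multigraph with the $j$ edges $\{u,\phi(u)\}$, $u\in Z$. Its cycles are disjoint and have length at least 2. Removing at most $j/2$ edges therefore leaves a forest. Along the edges of a forest, the events $a_u=a_{\phi(u)}$ are independent, each with probability $1/q$. If $z\ge3j/4$, at least $j/4$ of them occur. So the second event also has probability at most $2^jq^{-j/4}$.

It remains to count the pairs $(Z,\phi|_Z)$ that can arise. At most $\Delta^{2j}$ connected sets of size $j$ in $F$ contain $v$. Once the image of one vertex is known, a homomorphism on $F[Z]$ has at most $\Delta^{j-1}$ completions. There are two cases for that first image.

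- If $Z=Q$, then $j\ge\frac12\log n$, so there are $n\le e^{2j}$ choices for $\phi(v)$.
- If $Z\ne Q$, some $u\in Z$ has a fixed neighbor, to which $\phi(u)$ is also adjacent. There are at most $j\Delta^2$ choices for $(u,\phi(u))$.

The possible pairs of size $j$ thus lie in a deterministic family with at most $C_\Delta^j$ members, where $C_\Delta$ depends only on $\Delta$. The probability in (12) is therefore at most $2\sum_{j\ge1}(2C_\Delta q^{-1/4})^j$. Taking $q$ large proves (12).

**Step 4: the oracle's risk.** Consider a sampled vertex $v\in F$.

- The case that $v$ is faulty contributes at most $(L+\Delta)^2e^{-cM}$ to the risk. This is at most 1 for large $M$.
- If $v$ is not faulty and $Q$ is not large, the error is at most $A/2+\Delta$.
- If $v$ is not faulty, $Q$ is large and $\hat v=v$, the error is at most $\Delta$.
- In the remaining case the error is at most $A+\Delta$. By (12), this contributes at most 1.

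Write $\pi_v=\mathbb P(v\in F^*,\ v\text{ not faulty},\ Q\text{ large})$. The oracle's average risk is then at most
$$\sum_{v\in F}\Big[\frac{A^2}{4}(p-\pi_v)+A\Delta+\Delta^2+2\Big].$$

When $v$ is sampled and not faulty, every non-faulty vertex of $B_r(F^*,v)$ belongs to $Q$. Given $F^*$, the probability that $v$ is faulty or that more than half of this ball is faulty is at most $3e^{-cM}\le1/2$, by Markov's inequality. Hence
$$\sum_v\pi_v\ge\tfrac12\,n\,\theta_r(F,\log n)\ge\theta n/2.$$
Subtracting the oracle's risk from (11) and using (10), we obtain
$$\operatorname{Reg}_{r+1}(\mathscr L_L(F))\ge n\big(\theta A^2/8-A\Delta-\Delta^2-3\big)\ge n.\qquad∎$$
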